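# Polylogarithmic Outer Complexity of Restarted PDHCG under Random Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The restarted primal-dual hybrid conjugate gradient method (PDHCG) solves convex quadratic programs by moving the Hessian into inner conjugate gradient solves. In the experiments of Huang et al., its outer iteration count only about triples while the condition number $\kappa$ of the Hessian grows by five orders of magnitude. Existing rates do not explain this, and order $\sqrt\kappa$ iterations are needed in the worst case. We show that for a Gaussian constraint matrix the count is controlled by a different quantity: the slope of the logarithm of the spectrum near the number of active constraints. On problems with a planted solution, PDHCG with a clipped version of its usual primal weight update needs $O(\log(1/\epsilon))$ outer iterations for equally spaced eigenvalues and $O(\log\kappa\,\log(\kappa/\epsilon))$ for geometrically spaced ones. For the latter spectrum, $e^{O(\sqrt{\log\kappa})}\log(1/\epsilon)$ iterations suffice simultaneously for all costs and right-hand sides. The bounds are global, hold with high probability, and do not grow with the dimension. The weight update is essential: every constant weight can require $\kappa^{\Omega(1)}$ iterations on the same planted problems.

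## 1 Introduction

We study the convex quadratic program (QP)

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad (Ax)_i=b_i\ \ (i\in\mathcal E),\qquad (Ax)_i\le b_i\ \ (i\in\mathcal I).\tag{1}$$

Here $A\in\mathbb R^{m\times n}$, and $Q\succeq0$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$.

Large instances are increasingly solved by restarted primal-dual hybrid gradient (PDHG) methods, which avoid factorizations. This approach began with PDLP for linear programming [1, 2] and was extended to QP by rAPDHG [3]. Huang, Zhang, Li, Ge, Liu and Ye [4] introduced PDHCG, which computes the primal proximal step by conjugate gradients (CG). They list an outer complexity of $O(\|A\|\log(1/\epsilon))$. This expression suppresses a growth constant of the smoothed duality gap [5], which depends on $Q$. The linear rates of more recent solvers [6, 7] also involve instance-dependent constants.

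Some dependence on $Q$ is unavoidable. In the worst case, order $\sqrt\kappa$ products with the constraint matrix are necessary [8, 9]. For the related method ADMM with Krylov acceleration, Zhang and White [10] have a worst-case bound of order $\sqrt\kappa$ and observe order $\kappa^{1/4}$ in practice.

The random instances in [4, Table 2] behave much better. As $\kappa$ goes from $1$ to $10^5$, the iteration count of PDHCG rises only from about 407 to 1337. That of rAPDHG rises from 796 to 58098 by $\kappa=10^4$. This suggests a question.

*When the constraints are in random position relative to $Q$, which property of $Q$ governs the number of outer iterations?*

Our answer has three parts. First, we introduce a growth condition that requires only one of the primal and dual problems to be well behaved at each pair of scales. Under this condition, the primal weight update of [1, 4], once clipped, gives global linear convergence with inexact CG solves (Theorem 1).

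Second, we verify the condition for Gaussian $A$. With a planted solution, the restart length is proportional to an explicit *spectral slope* of $Q$ (Theorem 2). Strict complementarity is not assumed, and $Q$ may be singular. A weaker bound holds for all $b$ and $c$ at once (Theorem 3). We know of no earlier bound for these problems that is both dimension-free and subpolynomial in $\kappa$.

Third, we show that the constant-weight method, as analyzed in [4, Theorem 2], can need a power of $\kappa$ iterations on these problems (Proposition 1).

Several tools are borrowed. Gordon's inequality and Gaussian widths are standard for random convex programs [11, 12, 13], and Oymak, Recht and Soltanolkotabi [14] used widths to obtain linear rates for projected gradient descent. Xiong [15] analyzed restarted PDHG on random linear programs, with bounds polynomial in the dimension. The trace equation in Definition 3 is familiar from ridge regression and from vector approximate message passing [16], whose state evolution describes a fixed number of ADMM-like steps as $n\to\infty$.

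Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices. Throughout, $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

## 2 Restarted PDHCG with Primal Weight Updates

### 2.1 The Algorithm

Let $\mathcal Y=\{y:y_i\ge0\text{ for }i\in\mathcal I\}$ and $\mathcal Z=\mathbb R^n\times\mathcal Y$. For $z=(x,y)$ and a weight $\omega>0$, write

$$\mathcal L(x,y)=\tfrac12x^TQx+c^Tx+y^T(Ax-b),\qquad \|z\|_\omega^2=\omega\|x\|^2+\|y\|^2/\omega .$$

> **Algorithm 1.** Input: $z_0\in\mathcal Z$, weight $\omega_0>0$, restart length $K$, tolerance $\zeta\in[0,1]$. Set $\eta=1/(2\|A\|)$. For epochs $t=0,1,\dots$:
>
> 1. Set $\tau=\eta/\omega_t$, $\sigma=\eta\omega_t$ and $(x^0,y^0)=z_t$.
> 2. For $k=0,\dots,K-1$, compute
> $$x^{k+1}\approx x_*^{k+1}:=\arg\min_x\ \mathcal L(x,y^k)+\tfrac1{2\tau}\|x-x^k\|^2\quad\text{by CG},$$
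> $$y^{k+1}=\operatorname{proj}_{\mathcal Y}\big(y^k+\sigma(A(2x^{k+1}-x^k)-b)\big).$$
> 3. Restart from $z_{t+1}=\frac1K\sum_{k=1}^K(x^k,y^k)$ and update the weight by (3).

An *outer iteration* is one value of $k$ in step 2. It uses one product with $A$ and one with $A^T$.

**CG stopping criterion.** CG starts at $x^k$ and runs until

$$\|x^{k+1}-x_*^{k+1}\|\le(\zeta/K)\,\|x^k-x_*^{k+1}\|.\tag{2}$$

For fixed $\zeta>0$ and $Q\succ0$, this takes $O(\sqrt\kappa\log(2\kappa K))$ CG steps.

**Primal weight update.** We use

$$\omega_{t+1}=\omega_t\cdot\operatorname{proj}_{[1/16,\,16]}\left[\Big(\frac{\|y_{t+1}-y_t\|}{\omega_t\|x_{t+1}-x_t\|}\Big)^{1/5}\right],\tag{3}$$

where $0/0=1$ and $a/0=\infty$ for $a>0$. Apart from the clipping and these conventions, this is the rule of [1] with the smoothing factor $0.2$ chosen in [4].

### 2.2 Motivation and Comparison

The following picture is heuristic. The primal step treats eigenvalues far below $\omega$ as zero and those far above $\omega$ as infinite. The method therefore sees a submatrix of $A$ whose rows are the active constraints and whose columns are the low-curvature directions.

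A Gaussian matrix is well conditioned unless it is nearly square. If the submatrix is tall, $x$ converges quickly, and if it is wide, $y$ does. Rule (3) shifts the weight in favor of the slow variable, which makes the submatrix more nearly square. In that case the eigenvalues comparable to $\omega$ supply the remaining margin, so their number should determine the rate.

Table 1 lists the resulting bounds. Its last three rows concern Gaussian $A$ and geometrically spaced eigenvalues.

**Table 1: Outer iteration counts.**

| Problems | Weight | Outer iterations |
|---|---|---|
| Worst-case $Q$ and $A$ [8, 9] | any | $\Omega(\sqrt\kappa)$ |
| Planted solution (Proposition 1) | constant | $\Omega(\kappa^{1/16})$ |
| All $b,c$ (Theorem 3) | rule (3) | $e^{O(\sqrt{\log\kappa})}\log(1/\epsilon)$ |
| Planted solution (Theorem 2) | rule (3) | $O(\log\kappa\,\log(\kappa/\epsilon))$ |

## 3 Convergence Analysis

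Let $z^*=(x^*,y^*)$ be a saddle point of $\mathcal L$ on $\mathcal Z$, with value $\mathcal L^*$.

**Definition 1 (Duality Gap).** For $z,z'\in\mathcal Z$, let $\mathcal G(z,z')=\mathcal L(x,y')-\mathcal L(x',y)$. The duality gap at $z$ is $\sup_{z'\in\mathcal Z}\mathcal G(z,z')$.

**Definition 2 (One-Sided Growth).** For radii $u,v>0$, consider the statements

$$\max_{y\in\mathcal Y,\ \|y-y^*\|\le v}\mathcal L(x,y)-\mathcal L^*\ge\alpha uv\quad\text{whenever }\|x-x^*\|=u,\tag{Gx}$$

$$\mathcal L^*-\min_{\|x-x^*\|\le u}\mathcal L(x,y)\ge\alpha uv\quad\text{whenever }y\in\mathcal Y,\ \|y-y^*\|=v.\tag{Gy}$$

Problem (1) has *one-sided growth* with parameters $\alpha>0$ and $0<\omega_-\le\omega_+$ if, for every $u,v>0$:

- at least one of (Gx) and (Gy) holds;
- (Gx) holds if $v/u\le\omega_-$, and (Gy) holds if $v/u\ge\omega_+$.

The quadratic growth condition of [3, 4, 5] controls both variables in one fixed norm. In Definition 2, the variable that is controlled may change with the radii.

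**Theorem 1 (Convergence under One-Sided Growth).** There are absolute constants $C,\zeta_0>0$ such that the following holds. If (1) has one-sided growth, $K\ge C\|A\|/\alpha$ and $\zeta\le\zeta_0$, then for every $z_0$, $\omega_0$ and $t$,

$$\|z_t-z^*\|_{\omega_0}\le CR\,2^{-t/2}\|z_0-z^*\|_{\omega_0},\qquad R=\max\{\omega_0/\omega_-,\ \omega_+/\omega_0\}.$$

Thus $O(K\log(R/\epsilon))$ outer iterations reduce the distance by a factor $\epsilon\le1/2$. The range of relevant weights enters only through a logarithm, and the algorithm does not need to know it. From now on we take $\zeta\le\zeta_0$.

### 3.1 Random Constraints with a Planted Solution

We call $A$ *Gaussian* if its entries are independent $N(0,1/n)$ variables. In the *planted model*, we fix $Q$, $x^*$, $y^*\in\mathcal Y$, and a slack vector $s^*\ge0$ that vanishes on $\mathcal E$ and satisfies $s_i^*y_i^*=0$ for all $i$. We then draw a Gaussian $A$ and set

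$$b=Ax^*+s^*,\qquad c=-Qx^*-A^Ty^*.$$

The magnitudes of the multipliers and slacks are arbitrary. Let $m_+$ be the number of $i\in\mathcal I$ with $y_i^*>0$, and define

$$J=[j_-,j_+],\qquad j_-=|\mathcal E|+\frac{m_+}2-1,\qquad j_+=|\mathcal E|+\frac{|\mathcal I|+m_+}2.$$

This interval contains the effective number of active constraints at every distance from the solution. We assume $\dim\ker Q<j_-$ and $j_+<n$.

**Definition 3 (Spectral Slope).** For real $j\in(\dim\ker Q,n)$, define $\nu_j>0$ and $\Delta_j$ by

$$\sum_{i=1}^n\frac{\nu_j}{\lambda_i+\nu_j}=j,\qquad \Delta_j=\sum_{i=1}^n\frac{\lambda_i\nu_j}{(\lambda_i+\nu_j)^2}.$$

The *spectral slope* of $Q$ on $J$ is $\Lambda=\max_{j\in J}n/\Delta_j$.

The number $\nu_j$ is a smoothed $j$-th eigenvalue, and $\Delta_j$ is a smoothed count of the eigenvalues comparable to it. Differentiating the first equation explains the name:

$$\frac{d\log\nu_j}{dj}=\frac1{\Delta_j}.\tag{4}$$

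**Theorem 2 (Planted Problems).** Suppose $n\ge C\Lambda^2\log n$. With probability at least $1-e^{-c_0n/\Lambda^2}$, we have $\|A\|\le3$ and the planted problem has one-sided growth with

$$\alpha=\frac1{1056\Lambda},\qquad\omega_-=\nu_{j_-},\qquad\omega_+=66\Lambda\nu_{j_+}.$$

On this event, Algorithm 1 with $K=\lceil C\Lambda\rceil$ needs $O(\Lambda\log(R/\epsilon))$ outer iterations from every starting point.

By (4), $\log(\omega_+/\omega_-)=O(\Lambda)$. If $\omega_0\in[\omega_-,\omega_+]$, the count is therefore $O(\Lambda^2+\Lambda\log(1/\epsilon))$, with no other dependence on $Q$.

**Corollary 1 (Examples of Spectra).** In Theorem 2, let $\lambda_n=\omega_0=1$, $3\le\kappa<\infty$ and $J\subset[n/10,9n/10]$. Then $\Lambda\le10(1+\sqrt\kappa)$, and the following hold.

1. If the eigenvalues are equally spaced, then $\Lambda=O(1)$ and the count is $O(\log(1/\epsilon))$, uniformly in $\kappa$.
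2. If they are geometrically spaced and $n\ge C\log\kappa$, then $\Lambda=O(\log\kappa)$ and the count is $O(\log\kappa\log(\kappa/\epsilon))$.
3. Let the spectrum be arbitrary and let all constraints be equalities. Let $\phi\in(0,1)$ and $n\ge2\phi^{-1}\log(9\kappa)$. For all but $\phi n$ values of $m\in[n/4+1,3n/4]$, we have $\Lambda\le2\phi^{-1}\log(9\kappa)$ and the count is $O(\phi^{-1}\log\kappa\log(\kappa/\epsilon))$.

Part 3 reflects the fact that the slope integrates to $O(\log\kappa)$. No spectrum can be steep at most indices.

### 3.2 Arbitrary Costs and Right-Hand Sides

The next result allows $b$ and $c$ to be chosen after $A$ is seen. In particular, it covers data drawn independently of $A$.

**Theorem 3 (Uniform Bound).** Fix $Q\succ0$ and an integer $1\le\ell\le n-m$, and let $A$ be Gaussian. Put

$$\rho=\max\{\lambda_{i'}/\lambda_i:\ 1\le i\le i'\le\min(i+2\ell,\,m+\ell)\}.$$

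With probability at least $1-2e^{-n/2}$, we have $\|A\|\le3$ and, for all $b$ and $c$, problem (1) has one-sided growth with

$$\alpha=\rho^{-1}e^{-Cn/\ell},\qquad\omega_-=\lambda_1,\qquad\omega_+=\lambda_{m+\ell}.$$

For a geometric spectrum with $\lambda_n=\omega_0=1$, $m\le n/2$ and $3\le\kappa\le e^n$, take $\ell=\lfloor n/(2\sqrt{\log\kappa})\rfloor$, where $n\ge4$. Both $\log\rho$ and $n/\ell$ are $O(\sqrt{\log\kappa})$. Theorem 1 then gives $e^{O(\sqrt{\log\kappa})}\log(1/\epsilon)$ outer iterations.

### 3.3 Lower Bounds for a Constant Weight

**Proposition 1 (Constant Weight).** Consider the planted model with a geometric spectrum, $3\le\kappa\le e^n$ and $m=n/2$, where $n$ is a large multiple of 8. Run Algorithm 1 with exact primal steps, any restart lengths and a constant weight. With probability at least $3/4$, for every weight $\omega$ there is a starting point from which halving $\|z-z^*\|_\omega$ takes at least

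1. $c_0\log\kappa$ outer iterations, if all constraints are equalities;
2. $c_0\kappa^{1/16}$ outer iterations, if all are inequalities with $y_i^*>0$.

Part 1 matches the order of the restart length in Corollary 1(2). Part 2 concerns problems covered by that corollary. On them, rule (3) reduces the dependence on $\kappa$ from polynomial to polylogarithmic.

## 4 Conclusion

Under Gaussian constraints, the outer complexity of PDHCG is bounded in terms of the local slope of the log-spectrum of $Q$, which can be exponentially smaller than $\sqrt\kappa$. The primal weight update, usually treated as an implementation heuristic, is needed for this gain.

The improvement concerns outer iterations: our bound on the inner CG work still has order $\sqrt\kappa$, up to logarithms. The absolute constants are large, and choosing $K$ requires an upper estimate of $\Lambda$. The instances in [4] are sparse, so our results give a mechanism for the behavior observed there without covering those instances. We have not proved matching lower bounds for arbitrary algorithms, and we do not know whether Theorem 3 is sharp.

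## Appendix A: Proofs for the Weight Update

Put $T=\eta K$. In an epoch with weight $\omega$, define

$$P=\begin{pmatrix}\omega I&-\eta A^T\\-\eta A&\omega^{-1}I\end{pmatrix},\qquad |z|^2=z^TPz,\qquad |r|_*^2=r^TP^{-1}r.$$

Then $\frac12\|z\|_\omega^2\le|z|^2\le\frac32\|z\|_\omega^2$. By (3), the norms of consecutive epochs agree up to absolute constants.

Let $M(z)=(Qx+c+A^Ty,\ b-Ax+N_{\mathcal Y}(y))$ be the maximal monotone KKT operator. The exact PDHG step is the resolvent $\mathcal T=(P+\eta M)^{-1}P$; see [17]. Hence $\mathcal T$ and $I-\mathcal T$ are nonexpansive in $|\cdot|$, and

$$2\eta\,\mathcal G(\mathcal Tz,z')\le|z-z'|^2-|\mathcal Tz-z'|^2\qquad(z'\in\mathcal Z).\tag{5}$$

We compare each epoch with its exact counterpart through

$$\bar z_t=\frac1K\sum_{k=1}^K\mathcal T^kz_t,\qquad\mu_t=\|\bar z_t-z_t\|_{\omega_t},\qquad D_t=\|z_t-z^*\|_{\omega_t}.$$

**Lemma 1.** For every $K\ge1$ and $\zeta\le1$:

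- (a) $\|\bar z_t-z^*\|_{\omega_t}\le\sqrt3D_t$ and $\mu_t\le3D_t$.
- (b) $\mathcal G(\bar z_t,z')\le C\mu_t(D_t+\|z'-z^*\|_{\omega_t})/T$ for all $z'\in\mathcal Z$.
- (c) $\|z_{t+1}-\bar z_t\|_{\omega_t}\le C\zeta\mu_t$.
- (d) $D_{t+1}\le CD_t$ and $\mu_{t+1}\le C\mu_t$.

*Proof.* Part (a) follows from nonexpansiveness.

If $r'\in M(z')$, then $z'=\mathcal T(z'+\eta P^{-1}r')$, so $|\mathcal Tz'-z'|\le\eta|r'|_*$. Comparing the orbits of $z_t$ and $z'$ gives

$$|\mathcal T^kz_t-z_t|\le2|z_t-z'|+T|r'|_*\qquad(k\le K).\tag{6}$$

Let $\hat z$ be the point for which $\hat r:=P(z_t-\hat z)/T\in M(\hat z)$, and put $h=|z_t-\hat z|=T|\hat r|_*$. By (6), $|\mathcal T^kz_t-z_t|\le3h$. Summing (5) and using convexity,

$$2T\,\mathcal G(\bar z_t,z')\le|z_t-z'|^2-|\mathcal T^Kz_t-z'|^2.\tag{7}$$

For $z'=\hat z$, the right side is at most $h^2$. The left side is at least

$$2T\langle\hat r,\bar z_t-\hat z\rangle\ge2h^2-2h|\bar z_t-z_t|.$$

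Thus $h\le2|\bar z_t-z_t|\le C\mu_t$. For general $z'$, the right side of (7) is at most $6h|z_t-z'|$. This proves (b).

A primal error $e$ changes the dual update by at most $2\sigma\|A\|\|e\|=\omega\|e\|$. By (2), the computed iterates therefore satisfy

$$|z^{k+1}-\mathcal Tz^k|\le(3\zeta/K)|z^k-\mathcal Tz^k|.$$

Let $d_k=|z^k-\mathcal T^kz_t|$. Nonexpansiveness of $I-\mathcal T$ and $\mathcal T$ gives $|z^k-\mathcal Tz^k|\le3h+d_k$. Hence $d_{k+1}\le d_k+(3\zeta/K)(3h+d_k)$, and so $d_k\le3h(e^{3\zeta}-1)$. Averaging proves (c).

The first bound in (d) follows from (a) and (c). For the second, apply (6) in epoch $t+1$ with the pair $(\hat z,\hat r)$ from epoch $t$. Both terms on its right side are at most $C\mu_t$. ∎

Define

$$\Pi_t=\mu_tD_t,\qquad e_t=\max\Big\{1,\ \frac{\omega_t}{16\omega_+},\ \frac{\omega_-}{16\omega_t}\Big\}.$$

The next lemma shows that whenever $\Pi_t$ fails to drop sharply, rule (3) moves the weight in a useful direction.

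**Lemma 2.** Fix $\theta\in(0,1)$, and suppose $\alpha T\ge C/\theta$ and $\zeta\le c_0\theta$. If $t\ge1$ and $\Pi_t>\theta\Pi_{t-1}$, then $D_{t+1}\le D_t/2$ and $e_{t+1}\le e_t$.

*Proof.* Write $\omega,\mu,D$ for $\omega_t,\mu_t,D_t$, and note that $\mu,D>0$. Set $\gamma=10^{-7}$ and

$$a_x(z)=\sqrt\omega\,\|x-x^*\|,\qquad a_y(z)=\|y-y^*\|/\sqrt\omega.$$

Since $D\le CD_{t-1}$, the hypothesis gives $\mu_{t-1}\le C\mu/\theta$. By Lemma 1(c) and the bound on $\zeta$,

$$\|\bar z_{t-1}-z_t\|_\omega\le\gamma\mu,\qquad\|\bar z_t-z_{t+1}\|_\omega\le\gamma\mu.\tag{8}$$

Since $D/\sqrt2+\gamma\mu<D$, it follows that

$$\max\{a_x(\bar z_{t-1}),a_y(\bar z_{t-1})\}\ge D/2.\tag{9}$$

By Lemma 1(b), both points $z\in\{\bar z_{t-1},\bar z_t\}$ satisfy

$$\mathcal G(z,z')\le\frac{C\mu D}{\theta T}<\frac{\alpha\gamma\mu D}2\qquad\text{for }z'\in\mathcal Z,\ \|z'-z^*\|_\omega\le D.\tag{10}$$

Consider radii $(u,v)=(r_1/\sqrt\omega,\ r_2\sqrt\omega)$, where $(r_1,r_2)$ is one of the three pairs

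$$(\gamma\mu,\ D/2),\qquad(D/2,\ \gamma\mu),\qquad(D/2,\ D/2).$$

The left sides of (Gx) and (Gy) are convex, nonnegative, and zero at the solution. Each inequality, when it holds, thus extends to all points at larger distance. By (10), the sum of the two left sides is less than $\alpha uv$ at $\bar z_{t-1}$ and at $\bar z_t$. Therefore (Gx) forces $a_x<r_1$ at both points, and (Gy) forces $a_y<r_2$ at both points.

By (9), we cannot have both (Gy) for the first pair and (Gx) for the second. So (Gx) holds for the first pair or (Gy) holds for the second.

Suppose (Gx) holds for the first pair. By (8), $a_x(z_t)$ and $a_x(z_{t+1})$ are at most $2\gamma\mu$, while $\|z_{t+1}-z_t\|_\omega\ge(1-\gamma)\mu$. Hence

$$\frac{\|y_{t+1}-y_t\|}{\omega\|x_{t+1}-x_t\|}\ge\frac{1-5\gamma}{4\gamma}>16^5,$$

and $\omega_{t+1}=16\omega$. By Lemma 1(a) and (8),

$$D_{t+1}^2=16a_x(z_{t+1})^2+\frac{a_y(z_{t+1})^2}{16}\le\Big(576\gamma^2+\frac{(\sqrt3+3\gamma)^2}{16}\Big)D^2\le\frac{D^2}4.$$

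Moreover $\omega<\omega_+$. Otherwise (Gy) would hold for the third pair, contradicting (9). Thus $\omega_t<\omega_{t+1}<16\omega_+$, and $e_{t+1}\le e_t$.

The other case is symmetric, with $\omega_{t+1}=\omega/16$ and $\omega>\omega_-$. ∎

*Proof of Theorem 1.* Put $V_t=e_tD_t^2$. By Lemma 1 and (3), each of $\Pi_t$, $e_t$ and $V_t$ grows by at most an absolute factor $C_1\ge16$ per epoch. Define $\beta$ and $\theta$ by

$$(4C_1)^\beta=2,\qquad\theta^\beta C_1^2=1/2,$$

and choose the constants of the theorem so that Lemma 2 applies.

Let $f$ be the number of $s\in\{1,\dots,t\}$ with $\Pi_s\le\theta\Pi_{s-1}$. Every other $s$ in this range has $V_{s+1}\le V_s/4$. Using $e_s\Pi_s\le3V_s$, we obtain two bounds:

$$e_t\Pi_t\le3(4C_1)^{f+1}4^{-t}V_0,\qquad e_t\Pi_t\le3\theta^fC_1^{2t}V_0.$$

Use the first if $f\le\beta t$ and the second otherwise. In both cases $e_t\Pi_t\le C2^{-t}V_0$.

To bound the distance, let $u=\|\bar x_t-x^*\|$. If $u>0$, apply (Gx) with $v=\omega_-u$. Lemma 1(b) and $\alpha T\ge1$ give

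$$\omega_-u^2\le C\mu_t\big(D_t+\omega_-u/\sqrt{\omega_t}\big).$$

By Young's inequality and $\mu_t^2\le3\Pi_t$, this implies $\omega_-u^2\le Ce_t\Pi_t$. The same argument with (Gy) bounds $\|\bar y_t-y^*\|^2/\omega_+$. Adding the error from Lemma 1(c),

$$\omega_-\|x_{t+1}-x^*\|^2+\|y_{t+1}-y^*\|^2/\omega_+\le Ce_t\Pi_t\le C2^{-t}e_0D_0^2.$$

The left side is at least $\|z_{t+1}-z^*\|_{\omega_0}^2/R$, and $e_0\le R$. ∎

## Appendix B: Proofs for Planted Problems

For any saddle point with slack $s^*=b-Ax^*$, and with $\omega=v/u$, the KKT conditions give

$$\frac{\mathcal L(x^*+ux,\ y^*+vy)-\mathcal L^*}{uv}=\frac{x^TQx}{2\omega}+y^TAx-\frac{y^Ts^*}u.\tag{11}$$

Call $y$ *admissible* if $\|y\|\le1$ and $y^*+vy\in\mathcal Y$. For such $y$, every term $y_is_i^*$ is nonnegative. In this notation:

- (Gx) says that for each unit $x$, some admissible $y$ makes (11) at least $\alpha$.
- (Gy) says that for each admissible unit $y$, some $x$ with $\|x\|\le1$ makes (11) at most $-\alpha$.

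Set $\delta=1/(8\Lambda)$ and $\alpha=\delta/132$, and define

$$X(q)=\{x:\|x\|\le1,\ x^TQx\le q\},\qquad Y_{u,v}=\{y\text{ admissible}:y^Ts^*\le\alpha u\}.$$

In the planted model these sets do not depend on $A$. The Gaussian width of a compact set is $w(X)=\mathbb E\max_{x\in X}g^Tx$, where $g$ is standard normal. We use the standard facts that an $L$-Lipschitz function of $g$ has variance at most $L^2$ and one-sided tails at most $e^{-r^2/(2L^2)}$.

**Lemma 3.** Let $X$ and $Y$ be compact subsets of the respective unit balls, both containing $0$. Let $G$ have independent standard normal entries. With probability at least $1-2e^{-r^2/4}$, every unit $x\in X$ satisfies

$$\max_{y\in Y}y^TGx\ge w(Y)-w(X)-r.$$

*Proof.* Gordon's inequality [11, 12] states that for compact index sets and independent standard normal vectors $g,g'$,

$$\Pr\Big[\min_x\max_yy^TGx<a\Big]\le2\Pr\Big[\min_x\max_y\big(\|y\|g^Tx+\|x\|g'^Ty\big)\le a\Big].$$

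Let $x$ range over the unit vectors of $X$. The min-max on the right is at least $\max_Yg'^Ty-\max_X(-g^Tx)$. This function is $\sqrt2$-Lipschitz and has mean $w(Y)-w(X)$. ∎

**Lemma 4.** For $j\in J$, let $q_j=\nu_j\Delta_j/(8j)$. Then

$$w(X(q_j))\le\sqrt j-\delta\sqrt n,\qquad w(X(32q_j))\ge\sqrt j+\delta\sqrt n.$$

*Proof.* Write $\nu=\nu_j$ and $\Delta=\Delta_j$. We have $n/\Lambda\le\Delta\le j<n$, and the assumption on $n$ gives $\Delta\ge56\sqrt n$.

For $a\ge0$ we have $\frac1{1+a}-\frac1{1+2a}\ge\frac a{2(1+a)^2}$. Hence $\operatorname{tr}(I+2Q/\nu)^{-1}\le j-\Delta/2$. On $X(q_j)$ we have $x^T(I+2Q/\nu)x\le1+\Delta/(4j)$. Cauchy–Schwarz yields

$$w(X(q_j))^2\le\big(1+\Delta/(4j)\big)(j-\Delta/2)\le j-\Delta/4.$$

Thus $w(X(q_j))\le\sqrt j-\Delta/(8\sqrt n)$, which gives the first claim.

For the second, let $B=(I+Q/\nu)^{-1}$. Then $\operatorname{tr}B=j$, $\operatorname{tr}B^2=j-\Delta$ and $\operatorname{tr}BQB=\nu\Delta$. By Chebyshev's inequality, the events

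$$\|Bg\|^2\le j-\Delta/2,\qquad g^TBQBg\le2\nu\Delta,\qquad g^TBg\ge j-4\sqrt j$$

fail with probabilities at most $8n/\Delta^2$, $2/\Delta$ and $1/8$. When all three hold, $x=Bg/\sqrt{j-\Delta/2}$ lies in $X(32q_j)$ and satisfies

$$g^Tx\ge\sqrt j+\Delta/(4\sqrt j)-6.$$

This bounds the median of $\max_{X(32q_j)}g^Tx$ from below. The mean is within 1 of the median, so it is at least $\sqrt j+\Delta/(4\sqrt n)-7\ge\sqrt j+\Delta/(8\sqrt n)$. ∎

**Lemma 5.** For all $u,v>0$, we have $w(Y_{u,v})^2\in J$. The family $\{Y_{u,v}\}$ has a subfamily of at most $Cn^5$ sets that approximates every member within Hausdorff distance $6/n$.

*Proof.* Let $S=\{i\in\mathcal I:y_i^*>0\}$. The set $Y_{u,v}$ lies between the intersections of the unit ball with two cones:

- The smaller cone is free on $\mathcal E$, nonnegative on $S$, and zero elsewhere.
- The larger cone is nonnegative on $\mathcal I\setminus S$ and free elsewhere.

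For each cone, the maximum defining the width is the norm of the projection of $g$ onto the cone. The mean squares of these norms are $j_-+1$ and $j_+$, and their variances are at most 1. This proves the first claim.

Let $\xi=1/n$. For $i\in S$, clip $y_i^*/v$ to $[\xi/\sqrt m,\,1]$. For $i\in\mathcal I\setminus S$, clip $s_i^*/(\alpha u)$ to $[\xi/\sqrt m,\,1/\xi]$. The *signature* of $(u,v)$ is the list of integer parts of the base-$(1+\xi)$ logarithms of the clipped numbers. Each entry is monotone in $u$ or in $v$ and takes $O(n\log n)$ values. Since $m\le2j_+<2n$, there are $O((n^2\log n)^2)$ signatures. Keep one set for each.

Suppose $(u,v)$ and $(u',v')$ have the same signature, and let $y\in Y_{u,v}$. Set two groups of coordinates to zero:

- the negative coordinates in $S$ with $y_i^*/v'<\xi/\sqrt m$, each of which has magnitude at most $2\xi/\sqrt m$;
- the coordinates in $\mathcal I\setminus S$ with $s_i^*/(\alpha u')>1/\xi$, whose sum is at most $2\xi$.

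The resulting vector $\tilde y$ satisfies $\tilde y_i\ge-(1+\xi)y_i^*/v'$ on $S$, and

$$\frac{\tilde y^Ts^*}{\alpha u'}\le(1+\xi)\sum_{i\in\mathcal I\setminus S}\Big(\frac{s_i^*}{\alpha u}+\frac\xi{\sqrt m}\Big)y_i\le(1+\xi)^2.$$

So $\tilde y/(1+\xi)^2$ belongs to $Y_{u',v'}$ and is within $6\xi$ of $y$. Exchanging the two pairs finishes the proof. ∎

*Proof of Theorem 2.* Since $m<2n$, we have $\|A\|\le3$ with probability at least $1-e^{-n/6}$.

For each set $Y$ of the subfamily, put $j=w(Y)^2$. Apply Lemma 3 twice with $r=\delta\sqrt n/2$:

- to $\sqrt nA$, with the sets $X(q_j)$ and $Y$;
- to $-\sqrt nA^T$, with the $(6/n)$-neighborhood of $Y$ in the unit ball and the set $X(32q_j)$.

The total failure probability is at most $Cn^5e^{-c_0n/\Lambda^2}$. The assumption on $n$ absorbs the factor $Cn^5$.

Assume all these events hold. Fix $u,v>0$, let $Y$ be the representative of $Y_{u,v}$, and put $j=w(Y)^2$. The approximation costs at most $18/n\le\delta/4$. Lemma 4 therefore gives

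$$\max_{y\in Y_{u,v}}y^TAx\ge\delta/4\quad\text{for every unit }x\in X(q_j),\tag{12}$$

$$\min_{x\in X(32q_j)}y^TAx\le-\delta/4\quad\text{for every unit }y\in Y_{u,v}.\tag{13}$$

*Case $\omega\le q_j/(2\alpha)$.* Let $x$ be a unit vector. If $x\notin X(q_j)$, then $y=0$ makes (11) at least $\alpha$. Otherwise (12) provides a $y$ that makes it at least $\delta/4-\alpha\ge\alpha$. Thus (Gx) holds.

*Case $\omega\ge q_j/(2\alpha)$.* Let $y$ be an admissible unit vector. If $y\notin Y_{u,v}$, then $x=0$ makes (11) at most $-\alpha$. Otherwise (13) provides an $x$ that makes it at most $32\alpha-\delta/4=-\alpha$. Thus (Gy) holds.

Finally, $q_j/(2\alpha)=66\Lambda\nu_j\Delta_j/j$ lies in $[66\nu_j,\,66\Lambda\nu_j]\subset[\omega_-,\omega_+]$. This verifies Definition 2, and Theorem 1 gives the iteration count. ∎

*Proof of Corollary 1.* The equation for $\nu_j$ implies

$$\frac{\lambda_1j}{n-j}\le\nu_j\le\frac{\lambda_nj}{n-j}.$$

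So $1/(9\kappa)\le\nu_j\le9$ on $J$. If $\nu_j\ge\kappa^{-1/2}$, then $\Delta_j\ge(n-j)\nu_j/(1+\nu_j)\ge(n-j)/(1+\sqrt\kappa)$. Otherwise $\Delta_j\ge j\lambda_1/(\lambda_1+\nu_j)\ge j/(1+\sqrt\kappa)$. This proves the general bound on $\Lambda$ and shows $\log R=O(\log\kappa)$.

For part 1, $\lambda_i\ge(i-1)/(n-1)$ gives $n/10\le1+n\nu_j\log(1+1/\nu_j)$. Hence $\nu_j\ge c_0$. The upper half of the spectrum then contributes $c_0n$ to $\Delta_j$, so $\Lambda$ and $R$ are $O(1)$.

For part 2, at least $c_0n/\log\kappa$ eigenvalues lie within a factor 18 of $\nu_j$. Each contributes at least an absolute constant to $\Delta_j$.

For part 3, we have $J=[m-1,m]$. By (4),

$$\int_{n/4}^{3n/4}\frac{dj}{\Delta_j}\le\log(9\kappa).$$

Put $L=\phi^{-1}\log(9\kappa)$. At most $\phi n$ of the unit intervals can have $\Delta_j<n/L$ throughout. Differentiation gives $|d\Delta_j/d\log\nu_j|\le\Delta_j$, so $\Delta_j$ is 1-Lipschitz in $j$. On every other interval, $\Delta_j\ge n/L-1\ge n/(2L)$. ∎

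## Appendix C: Proof of the Uniform Bound

*Proof of Theorem 3.* Work in an eigenbasis of $Q$, in which $A$ is still Gaussian. A standard normal $p\times(p+\ell)$ matrix $G$ with $p+\ell\le n$ satisfies

$$\Pr[\sigma_{\min}(G)\le r]\le\big(e\sqrt n\,r/(\ell+1)\big)^{\ell+1}.$$

For $p\ge2$ this follows from the Chen–Dongarra bound [18, Proposition A.3]. For $p=1$ it follows from the usual chi-square small-ball bound.

Put $\varsigma=\frac\ell{en}4^{-n/\ell}$. For each nonempty row set $S$, of size $k$, consider the submatrix of $A_S$ formed by the first $k+\ell$ columns. If $k>\ell$, also consider the one formed by the first $k-\ell$ columns. A union bound shows that all these matrices have least singular value at least $\varsigma$, except with probability $2^{m+1}4^{-n}\le2^{-n}$. Also $\|A\|\le3$, except with probability $e^{-n/2}$.

Assume these events hold. Then $A$ has full row rank, so (1) has a saddle point for every $b,c$, and (11) applies. Set $\alpha=c_0\varsigma^2/\rho$ with $c_0$ small.

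Suppose that for some $u,v$, a unit $x$ violates (Gx) and an admissible unit $y$ violates (Gy). Testing each violation at zero gives

$$x^TQx<2\alpha\omega,\qquad y^Ts^*<\alpha u.$$

Zeroing coordinates of $y$ preserves admissibility and does not increase $y^Ts^*$. Testing the first violation with such a vector gives $\sum_i(y_i(Ax)_i)_+<2\alpha$. Testing the second with $x$ gives $-y^TAx<2\alpha$. Consequently $\sum_i|y_i(Ax)_i|<6\alpha$. With $S=\{i:|(Ax)_i|\le|y_i|\}$, we obtain

$$\|A_Sx\|^2+\|y_{S^c}\|^2<6\alpha.\tag{14}$$

Let $k=|S|$ and $i_0=\max(k-\ell,0)$.

*Case $\lambda_{i_0+1}\ge\omega$.* The part of $x$ beyond coordinate $i_0$ has norm at most $\sqrt{2\alpha}$. By (14), the remaining part has norm at most $(\sqrt{6\alpha}+3\sqrt{2\alpha})/\varsigma$. For small $c_0$, this contradicts $\|x\|=1$.

*Case $\lambda_{i_0+1}<\omega$.* Then $\lambda_{k+\ell}\le\rho\omega$. Test the second violation with vectors of length $\sqrt{\alpha/\rho}$ supported on the first $k+\ell$ coordinates. This shows that these coordinates of $A^Ty$ have norm less than $\frac32\sqrt{\alpha\rho}$. By (14),

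$$\varsigma\|y_S\|\le\tfrac32\sqrt{\alpha\rho}+3\sqrt{6\alpha}.$$

Together with (14), this contradicts $\|y\|=1$.

Hence (Gx) or (Gy) holds. If $\omega\le\lambda_1$, then (Gx) holds with $y=0$. If $\omega\ge\lambda_{m+\ell}$, the test in the second case applies with $k=m$. A violation of (Gy) would then give $\varsigma<\frac32\sqrt{\alpha\rho}$, which is false. Finally, $c_0\varsigma^2\ge e^{-Cn/\ell}$, and decreasing $\alpha$ preserves Definition 2. ∎

## Appendix D: Proof of the Lower Bounds

*Proof of Proposition 1.* Let $g_0$ be the duality gap at the starting point $z_0$. Since $\mathcal G$ is antisymmetric, (5) with $z'=z_0$ gives

$$|\mathcal Tz-z_0|^2\le|z-z_0|^2+2\eta g_0.$$

Averaging preserves balls around $z_0$. So after $N$ outer iterations, $\|z-z_0\|_\omega^2\le4\eta Ng_0$. Halving the distance to $z^*$ therefore requires $N\ge\|z_0-z^*\|_\omega^2/(16\eta g_0)$.

Suppose $(x^*+x,y^*)$ has gap at most $\epsilon_x\|x\|^2$ and $(x^*,y^*+y)$ has gap at most $\epsilon_y\|y\|^2$, with $x,y\ne0$. For every $\omega$, one of these two starting points requires

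$$N\ge\frac1{16\eta}\max\Big\{\frac\omega{\epsilon_x},\ \frac1{\omega\epsilon_y}\Big\}\ge\frac{\|A\|}{8\sqrt{\epsilon_x\epsilon_y}}.\tag{15}$$

With probability tending to one, $\|A\|\ge1/2$. We construct $x$ and $y$ in the eigenbasis of $Q$. In both parts $s^*=0$.

Choose $y\neq0$ orthogonal to the first $m-1$ columns of $A$ and short enough that $y^*+y\in\mathcal Y$. Its gap is $\frac12y^TAQ^{-1}A^Ty$. The direction of $y$ is independent of the other columns, so

$$\mathbb E\,\epsilon_y=\frac1{2n}\sum_{i\ge m}\frac1{\lambda_i}\le\frac C{\lambda_m\log\kappa}.$$

For equalities, choose a nonzero $x\in\ker A$ supported on the first $m+1$ coordinates. The line it spans is uniformly distributed in that subspace, and its gap is $\frac12x^TQx$. Hence

$$\mathbb E\,\epsilon_x=\frac1{2(m+1)}\sum_{i\le m+1}\lambda_i\le\frac{C\lambda_m}{\log\kappa}.$$

Markov's inequality and (15) prove part 1.

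For inequalities, let $p=3m/4$. By Wendel's theorem [19], $m$ independent standard normal vectors in $\mathbb R^p$ lie in a common half-space through the origin with probability $\Pr[\operatorname{Bin}(m-1,\frac12)\le p-1]$. This tends to one. So with high probability, some nonzero $x$ supported on the first $p$ coordinates satisfies $Ax\le0$.

The gap at $(x^*+x,y^*)$ is $\frac12x^TQx-y^{*T}Ax$. This is at most $\lambda_p\|x\|^2$ once $x$ is scaled to be long enough. We may therefore take $\epsilon_x=\lambda_p\le\kappa^{-1/8}\lambda_m$. Markov's inequality for $\epsilon_y$ and (15) prove part 2. ∎
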